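# A Topological Obstruction to Universal Exponential Tracking on Complete Finsler Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control contraction metrics (CCMs) are used to certify that all trajectories of a system can be tracked with a common exponential rate and overshoot. We show that this tracking property restricts topology, whichever controller achieves it. Consider a smooth, time invariant, control-affine system on a complete Finsler manifold, with an involutive input distribution of constant rank. If it has the tracking property, its equilibria form a connected submanifold with the homology of the state space, and the same holds on every covering space. The tracking inputs may be open loop, discontinuous, noncausal and arbitrarily large. Involutivity can be dropped under a small control assumption. In particular, no underactuated mechanical system with independent actuators and a compact configuration space has the property. A complete CCM makes the equilibria a deformation retract of the state space, and we show that tracking alone does not. For systems $\dot z=g(z,w)$, $\dot w=u$ with bounded second derivatives, the obstruction yields a lower bound on the transient error with a sharp constant.

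## I. Introduction

A motion planner can be designed independently of the controller beneath it if that controller can follow any feasible trajectory with uniform guarantees. Manchester and Slotine [1] introduced control contraction metrics to certify this property, building on contraction analysis [2]. Chaffey and Manchester [3] extended the method to manifolds and to the Finsler-Lyapunov functions of Forni and Sepulchre [4], with the aim of treating more systems. It is natural to ask how far any such extension can go, and whether it can cover underactuated robots.

Some necessary conditions are known. Yi, Wang and Manchester [5] derive differential inequalities from a smooth tracking feedback with a smooth incremental Lyapunov function. Wu, Yi and Manchester [6] note that the Killing field form of the CCM conditions can meet topological obstructions, and suggest the weak form in such cases. Without inputs, a contracting system on a complete manifold has one equilibrium and a contractible state space; see [7].

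There is also a large literature on topological obstructions to stabilization [8]–[12]. Closest to our subject, Nikitin [13] restricts the curve of equilibria of a single input system that has a smooth global stabilizer. Lizárraga [14] rules out continuous universal stabilizers for a class that includes nonholonomic systems, and Kvalheim [15] gives obstructions to stabilizing prescribed first order dynamics in underactuated second order systems. These results concern feedback laws with some continuity. They do not apply to the open loop and sampled data controllers of [3], which can track globally even on a circle.

The main result of this paper is an obstruction for arbitrary controllers. Suppose the metric is complete and the input distribution is involutive of constant rank $k$. If every trajectory can be tracked with a common exponential bound, then the equilibria form a connected $k$-manifold whose inclusion in the state space is a homology isomorphism on every covering. We give two versions for noninvolutive distributions, also under constant rank assumptions. We then show that the conclusion cannot be improved to a homotopy equivalence, although a complete CCM does give one.

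The proof starts from Krasovskii's observation [16] that the velocity of a trajectory solves the differential dynamics. We would like to choose the input so that the velocity is a decaying solution. This is circular, because the decaying solutions depend on the whole future of the input. We treat the circularity as a fixed point problem, and use Dold's transfer [17] in place of a continuous choice of fixed point. Ricceri's theorem on the fixed point sets of convex-valued contractions [18] is a relative of our result, but reachable sets need not be convex.

Section II contains definitions, and Section III linearizes the tracking property. The main theorem is proved in Section IV. Section V treats systems with a CCM, Section VI proves the sharpness results, and Section VII concludes.

## II. Notation and Preliminaries

Let $\mathcal M$ be a connected smooth $n$-manifold without boundary. We consider the system and its differential dynamics

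$$\dot x=f(x)+B(x)u,\qquad u\in\mathbb R^m, \tag{1}$$

$$\dot\delta=A(x,u)\delta+B(x)\delta_u,\qquad A=\partial(f+Bu)/\partial x, \tag{2}$$

where $f$ and the columns $b_i$ of $B$ are smooth. Trajectories have piecewise continuous inputs. We write $\operatorname{Lie}B$ for the distribution spanned by the $b_i$ and their iterated brackets. For a distribution $\Delta$, let

$$\mathcal E_\Delta=\{x: f(x)\in\Delta_x\}.$$

The set of equilibria is $\mathcal E=\mathcal E_{\operatorname{im}B}$.

A *Finsler structure* is a continuous function $F:T\mathcal M\to[0,\infty)$ that is positive off the zero section, and positively homogeneous and subadditive in each fibre. This includes the structures of [3], [4]. Its length distance $d$ need not be symmetric. We call $F$ *complete* if all balls $\{y:d(x,y)\le r\}$ are compact.

**Definition 1** (cf. [1], [3]). System (1) is *universally exponentially controllable* (UEC) if it has a trajectory on $[0,\infty)$ and there are $K\ge1$, $\lambda>0$ with the following property. For every trajectory $(x^*,u^*)$ on $[0,\infty)$ and every $x_0$, some trajectory $(x,u)$ from $x_0$ satisfies

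$$d(x^*(t),x(t))\le Ke^{-\lambda t}d(x^*(0),x_0),\qquad t\ge0. \tag{3}$$

It is UEC *with small controls* if, for each $(x^*,u^*)$ and $T$, the inputs can also be chosen so that $\int_0^T|u-u^*|\,dt\to0$ as $x_0\to x^*(0)$.

The UEC property itself places no restriction on the size of $u$, or on how $u$ depends on $x_0$ and on the future of $x^*$.

**Definition 2** (cf. [3]). A *complete CCM* is a $C^1$ function $V$ on $T\mathcal M$ with two properties. First, $c_1F^p\le V\le c_2F^p$ for a complete $F$ and constants $c_1,c_2>0$, $p\ge1$. Second, for some $\lambda>0$ and all $x,u$ and $\delta\neq0$,

$$\frac{\partial V}{\partial\delta}B=0\ \Longrightarrow\ \frac{\partial V}{\partial x}(f+Bu)+\frac{\partial V}{\partial\delta}A\delta<-\lambda V. \tag{4}$$

**Definition 3.** An inclusion $E\subset\mathcal M$ is *acyclic* if, for every connected covering $\pi:\widetilde{\mathcal M}\to\mathcal M$, the map $H_*(\pi^{-1}E;\mathbb Z)\to H_*(\widetilde{\mathcal M};\mathbb Z)$ is an isomorphism.

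Taking the universal covering shows that $\pi_1(E)\to\pi_1(\mathcal M)$ is then onto, with perfect kernel. If $E$ is a submanifold and the kernel is trivial, the inclusion is a homotopy equivalence by Whitehead's theorem. The kernel is always trivial when $\dim E\le2$.

We use the following form of the fixed point transfer [17].

**Lemma 1.** Let $Q$ be an open subset of a manifold $P$, and let $\Phi:P\times\mathbb R^\nu\to\mathbb R^\nu$ be continuous and bounded. Let $W$ be an open neighbourhood of $Z=\{(x,u):\Phi(x,u)=u\}$, and put $W_Q=W\cap(Q\times\mathbb R^\nu)$. Then the projection $H_j(W,W_Q)\to H_j(P,Q)$ is onto for all $j$.

*Proof.* Put $X=P\times\mathbb R^\nu$, $X_Q=Q\times\mathbb R^\nu$ and $Y=P\times\{|u|>\sup|\Phi|\}$. Pull back the generator of $H^\nu(\mathbb R^\nu,\mathbb R^\nu\setminus0)$ by $u-\Phi$, to get $\theta\in H^\nu(X,X\setminus Z)$. The homotopy $u-t\Phi$ does not vanish on $Y$. Hence cap product with $\theta$ gives the Künneth isomorphism

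$$H_{j+\nu}(X,X_Q\cup Y)\to H_j(X,X_Q)=H_j(P,Q).$$

By naturality and excision, this isomorphism factors through

$$H_{j+\nu}(X,X_Q\cup(X\setminus Z))\cong H_{j+\nu}(W,W_Q\cup(W\setminus Z))\xrightarrow{\cap\theta}H_j(W,W_Q).\qquad∎$$

## III. Differential Consequences of Tracking

Let $\Delta$ be a smooth distribution of constant rank $k$, spanned by the $l$ columns of a smooth matrix $C(x)$. A *$\Delta$-trajectory* is a trajectory of $\dot x=f+Cu$.

Embed $\mathcal M$ in $\mathbb R^N$, and let $\Pi=I-CC^+$ be the orthogonal projection with kernel $\Delta_x$. For $\xi\in f(x)+\Delta_x$ and $\delta\in T_x\mathcal M$, define

$$L(x,\xi)\delta=d(\Pi f)_x\delta+(d\Pi_x\xi)\delta-(d\Pi_x\delta)\xi .$$

We extend $F(x,\cdot)$ and linear maps on $T_x\mathcal M$ to $\mathbb R^N$ by first projecting orthogonally onto $T_x\mathcal M$.

Differentiating the identity $\Pi(f+Cu)=\Pi f$ shows that solutions of the differential dynamics of $\dot x=f+Cu$ satisfy $\frac d{dt}(\Pi\delta)=L(x,\dot x)\delta$. The velocity satisfies the same equation, because the last two terms of $L$ cancel:

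$$\tfrac d{dt}(\Pi\dot x)=\tfrac d{dt}(\Pi f)=L(x,\dot x)\dot x. \tag{5}$$

**Definition 4.** A *variation from $\delta_0$* along a $\Delta$-trajectory on $[0,T]$ is a bounded measurable field $\delta(t)\in T_{x(t)}\mathcal M$ such that

$$\Pi\delta(t)=\Pi\delta_0+\int_0^tL(x,\dot x)\delta\,ds\quad\text{a.e.} \tag{6}$$

The pair $(f,\Delta)$ is *differentially controllable* if there are $K\ge1$, $\lambda>0$ such that, for every $T$, every such trajectory and every $\delta_0$, some variation from $\delta_0$ satisfies

$$F(x(t),\delta(t))\le Ke^{-\lambda t}F(x(0),\delta_0)\quad\text{a.e.} \tag{7}$$

**Proposition 1.** Let $\Delta$ have constant rank. Then $(f,\Delta)$ is differentially controllable in each of these cases:

- (a) system (1) is UEC and $\Delta=\operatorname{Lie}B$;
- (b) system (1) is UEC with small controls and $\Delta=\operatorname{im}B$;
- (c) system (1) has a complete CCM and $\Delta=\operatorname{im}B$.

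*Proof.* In case (a), every $\Delta$-trajectory on $[0,T]$ is a uniform limit of trajectories of (1) with the same initial point. We recall the classical argument (cf. [19]). Approximate the trajectory by alternating short arcs of $f$ with short arcs inside leaves of $\Delta$. By the Chow-Rashevskii theorem, the ends of each leaf arc can be joined by a trajectory of $\dot x=Bu$ within any neighbourhood of that arc. Running these pieces fast makes their duration, and the effect of $f$ on them, arbitrarily small.

In cases (a) and (b), fix a $\Delta$-trajectory $x^*$ on $[0,T]$ and a smooth curve of initial states $x_0^\varepsilon$ leaving $x^*(0)$ with velocity $\delta_0$. By (3) there is a trajectory on $[0,\infty)$ from every point, so trajectories of (1) on $[0,T]$ extend to $[0,\infty)$. Apply (3) to $x^*$, or in case (a) to an approximation within $\varepsilon^2$ of it. This gives trajectories $(x^\varepsilon,u^\varepsilon)$ from $x_0^\varepsilon$.

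Locally uniformly, $d(x,y)=F(x,y-x)+o(|y-x|)$. So $e^\varepsilon=(x^\varepsilon-x^*)/\varepsilon$ is bounded, has normal component $O(\varepsilon)$, and satisfies (7) up to $o(1)$. We claim that

$$\Pi(x^*(t))e^\varepsilon(t)=\Pi\delta_0+\int_0^tL(x^*,\dot x^*)e^\varepsilon\,ds+o(1). \tag{8}$$

In case (b), $\Pi(x^*)B(x^\varepsilon)=O(\varepsilon)$, so Taylor expansion gives

$$\tfrac d{dt}(\Pi e^\varepsilon)=Le^\varepsilon+O(\varepsilon)+O(|u^\varepsilon-u^*|).$$

This proves (8).

In case (a), split $[0,T]$ into finitely many intervals, on each of which $x^*$ lies in a Frobenius chart. In such a chart let $z$ be the transverse coordinates, so that $\ker dz=\Delta$, and put $g=dz\,f$. Both trajectories satisfy $\dot z=g(x)$, in which the input does not appear. Thus $\zeta=(z(x^\varepsilon)-z(x^*))/\varepsilon$ satisfies

$$\zeta=dz\,e^\varepsilon+O(\varepsilon),\qquad \dot\zeta=dg\,e^\varepsilon+O(\varepsilon).$$

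On $T\mathcal M$ we can write $\Pi=S\,dz$ with $S$ smooth. Then $\Pi e^\varepsilon=S\zeta+O(\varepsilon)$ and

$$\tfrac d{dt}(S\zeta)=(\dot S\,dz+S\,dg)e^\varepsilon+O(\varepsilon).$$

The operator in brackets equals $L$, since both give $\frac d{dt}(\Pi\delta)$ for all solutions of the differential dynamics. This proves (8).

Now take a weak $L^2$ limit of a subsequence of $e^\varepsilon$. It satisfies (6) by (8), and it satisfies (7) by convexity of $F$.

In case (c), condition (4) and a partition of unity give a function $k_\delta(x,\delta,u)$, smooth for $\delta\ne0$, such that

$$\dot V<-\lambda V\quad\text{along (1), (2) with }\delta_u=k_\delta. \tag{9}$$

A solution $\delta$ can cease to exist only by tending to zero, and we then continue it by zero. This is a variation satisfying (7), with constants $(c_2/c_1)^{1/p}$ and $\lambda/p$. ∎

## IV. The Open Loop Obstruction

**Theorem 1.** Let (1) be UEC for a complete Finsler structure. Suppose that either

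- (a) $\Delta=\operatorname{Lie}B$ has constant rank $k$, or
- (b) $\Delta=\operatorname{im}B$ has constant rank $k$ and (1) is UEC with small controls.

Then $\mathcal E_\Delta$ is a nonempty, connected, properly embedded $k$-dimensional submanifold, and its inclusion in $\mathcal M$ is acyclic.

If $\operatorname{im}B$ is involutive and of constant rank, case (a) applies with $\mathcal E_\Delta=\mathcal E$. The proof uses only completeness and differential controllability. We first construct trajectories whose speed decays.

### A. Fixed Point Construction

Write $E=\mathcal E_\Delta$. Replacing $f$ by $\Pi f$ changes neither $E$, $L$ nor the curves that are $\Delta$-trajectories. We therefore assume that $f$ is a section of $T\mathcal M\cap\Delta^\perp$, with zero set $E$.

At a point $x\in E$, the constant curve is a $\Delta$-trajectory with $L=df_x$. Suppose a nonzero $\delta_0\in T_x\mathcal M\cap\Delta_x^\perp$ were orthogonal to the image of $df_x$. By (6), every variation from $\delta_0$ would have $\delta_0\cdot\Pi\delta=|\delta_0|^2$, contradicting (7) for large $t$. So $f$ is transverse to zero, and $E$ is a properly embedded $k$-manifold, possibly empty. Let $U$ be an open tubular neighbourhood of $E$.

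The minimal speed

$$\rho(x)=\min\{F(x,\xi):\xi\in f(x)+\Delta_x\}$$

is continuous and vanishes exactly on $E$. Fix a nonempty, relatively compact open set $P\subset\mathcal M$, and let $\rho_0=\max_{\bar P}\rho$.

**1) Constants.** For $i=1,2$, define the compact sets

$$\mathcal K_i=\{y:d(\bar P,y)\le K\rho_0/\lambda+i\}.$$

Choose positive constants $R,\sigma,T,\varepsilon$, in this order, so that

- $|C^+(x)\delta|\le R$ whenever $x\in\mathcal K_2$, $\delta\in T_x\mathcal M$ and $F(x,\delta)\le K\rho_0$;
- $\mathcal K_1\cap\{\rho\le\sigma\}\subset U$;
- $Ke^{-\lambda T}\rho_0\le\sigma/2$;
- $\varepsilon\le\min\{\sigma/4,\,1/(4T)\}$.

Divide $[0,T]$ into $J$ cells of length $h=T/J$, where $J$ will be large. Let $\mathcal U\subset\mathbb R^{lJ}$ be the compact convex set of inputs that are constant on each cell and satisfy $|u|\le R$.

**2) Decaying responses.** For $a=(x_0,u)\in\bar P\times\mathcal U$, let $x$ be the solution of $\dot x=f+Cu$ from $x_0$. Let $\tau(a)$ be the largest $t\le T$ with $x([0,t])\subset\mathcal K_1$. Given a measurable $v:[0,T]\to\mathbb R^l$ with $|v|\le R$, solve

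$$\dot\eta=L(x,\dot x)(\eta+Cv),\qquad\eta(0)=f(x_0). \tag{10}$$

We call $v$ *admissible for $a$* if

$$F(x,\eta+Cv)\le Ke^{-\lambda t}\rho(x_0)+\varepsilon\quad\text{a.e. on }[0,\tau(a)]. \tag{11}$$

Since $\eta$ is affine in $v$, the admissible functions form a convex set.

For each $a$, a single $v$ is admissible throughout a neighbourhood of $a$. To see this, put $\tau'=T$ if $\tau(a)=T$. Otherwise choose $\tau'\le T$ with $x(\tau')\notin\mathcal K_1$ and $x([0,\tau'])\subset\mathcal K_2$. Take a variation $\delta$ on $[0,\tau']$ that satisfies (7), from a vector attaining $\rho(x_0)$. Set $v=C^+\delta$, extended by zero.

Then $|v|\le R$, $\eta=\Pi\delta$ and $\eta+Cv=\delta$. So (11) holds on $[0,\tau']$ without the term $\varepsilon$. For $a'$ near $a$, the solution exists on $[0,\tau']$ and $\tau(a')\le\tau'$. Continuous dependence now gives (11) for $a'$.

**3) The map.** Choose a finite partition of unity $(\chi_i)$ on $\bar P\times\mathcal U$ subordinate to these neighbourhoods, with corresponding functions $v_i$. Then $v_a=\sum_i\chi_i(a)v_i$ is admissible for $a$. Let $\Phi(a)\in\mathcal U$ be the step function of cell averages of $v_a$. The map $\Phi$ is continuous.

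**Lemma 2.** If $J$ is large enough and $\Phi(x_0,u)=u$, then $\tau(x_0,u)=T$ and

$$\rho(x(t))\le Ke^{-\lambda t}\rho(x_0)+\sigma/2,\qquad 0\le t\le T.$$

*Proof.* Write $v=v_a$ and $\tau=\tau(a)$. The implied constants below depend only on the system, $\mathcal K_1$, $R$ and $T$. By (5) and (10), $\zeta=f(x)-\eta$ satisfies

$$\zeta(t)=\int_0^tL\zeta\,ds+\int_0^tLC(u-v)\,ds,\qquad t\le\tau.$$

On each cell, $LC$ is Lipschitz in time with a uniform constant, and $u-v$ has mean zero. So each complete cell contributes $O(h^2)$ to the last integral, and the one incomplete cell contributes $O(h)$. Gronwall's inequality gives $\zeta=O(h)$.

Let $t$ lie inside a cell $I\subset[0,\tau]$. The fixed point equation gives

$$\dot x(t)=\frac1h\int_I\big(f(x(t))+C(x(t))v(s)\big)\,ds.$$

The integrand differs from $\eta(s)+C(x(s))v(s)$ by $O(h)$, and $x(t)-x(s)=O(h)$. The function $F$ is convex in the fibre and uniformly continuous on compact sets. For $J$ large, (11) therefore gives

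$$F(x(t),\dot x(t))\le Ke^{-\lambda t}\rho(x_0)+2\varepsilon. \tag{12}$$

It follows that $x([0,\tau])$ has length at most $K\rho_0/\lambda+1/2+O(h)$. For $J$ large, $x(\tau)$ is thus interior to $\mathcal K_1$, which forces $\tau=T$. Then (12) holds on every cell, and the lemma follows from $\rho(x)\le F(x,\dot x)$. ∎

*Proof of Theorem 1.* Extend $\Phi$ to $P\times\mathbb R^{lJ}$ by first retracting onto $\mathcal U$. This creates no new fixed points. Let

$$Q=\{x\in P:K\rho(x)<\sigma/2\},$$

so that $P\cap E\subset Q\subset U$. Let $W$ be the set of $(x_0,u)\in P\times\mathbb R^{lJ}$ such that

- the solution exists on $[0,T]$ and $x(T)\in U$, and
- either $K\rho(x_0)>\sigma/2$ or $x([0,T])\subset U$.

The set $W$ is open, and by Lemma 2 it contains all fixed points.

The maps $(x_0,u)\mapsto x(t)$ form a homotopy of maps of pairs $(W,W_Q)\to(\mathcal M,U)$. At $t=0$ the map is the projection, and at $t=T$ its image lies in $U$. Hence the composite

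$$H_j(W,W_Q)\to H_j(P,Q)\to H_j(\mathcal M,U)$$

is zero. The first arrow is onto by Lemma 1, so the second is zero.

Every class in $H_j(\mathcal M,U)\cong H_j(\mathcal M,E)$ is represented by a chain in some $P$, with boundary in $P\cap E$. Therefore $H_*(\mathcal M,E)=0$. In particular, $E$ is nonempty and connected.

Finally, lift the system and $F$ to a connected covering. A lifted trajectory has the same variations as its projection, so differential controllability persists. The lifted structure is complete. Indeed, paths of bounded length from a given point project into a compact set, and there $F$ is comparable with a complete Riemannian metric, whose lift is complete. The embedding served only to regard tangent vectors as elements of $\mathbb R^N$, and the lifted immersion serves equally well. So the argument applies to the covering. ∎

**Remark 1.** Once $E$ is known to be a submanifold, a class carried by $P$ is killed using (7) only along trajectories in $\mathcal K_2$ with $|u|\le R$. For each proposed $K$ and $\lambda$, a nonzero class therefore locates a failure of (7) in an explicit compact set of states and inputs.

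**Corollary 1.** Let $\operatorname{Lie}B$ have constant rank $k$. If (1) is UEC for a complete Finsler structure, then $H_j(\mathcal M)=0$ for $j>k$, with any constant coefficients. If $\mathcal M$ is compact, then (1) is UEC if and only if $k=n$, whatever the drift.

*Proof.* The first claim follows from $\dim\mathcal E_\Delta=k$. For compact $\mathcal M$ we have $H_n(\mathcal M;\mathbb Z/2)\ne0$, so UEC forces $k=n$.

Conversely, let $k=n$. By compactness we may take $F$ Riemannian. Every piecewise $C^1$ curve is now a $\Delta$-trajectory. On each interval $[j,j+1]$, take a curve that moves quickly from $x(j)$ to the target along a nearly shortest path, and then follows the target. Approximate it by a trajectory of (1) to within $e^{-j-1}d(x^*(0),x_0)$, as in Proposition 1. This gives (3). ∎

**Example 1.** Consider a mechanical system on $\mathcal M=T\mathcal Q$,

$$\nabla_{\dot q}\dot q=Y_0(q,\dot q)+\sum_{i=1}^m u_iY_i(q),$$

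with $Y_1,\dots,Y_m$ pointwise independent. Its input vector fields commute, so $\operatorname{Lie}B$ has rank $m$. If $\mathcal Q$ is compact, then $H_{\dim\mathcal Q}(T\mathcal Q;\mathbb Z/2)\ne0$. When $m<\dim\mathcal Q$, the system is therefore not UEC for any complete Finsler structure.

This covers the acrobot, the pendubot, the Furuta pendulum and a rigid body with two torques. No choice of smooth springs, damping or gyroscopic forces $Y_0$ changes the conclusion.

**Example 2.** The cart-pole has $\mathcal Q=\mathbb R\times S^1$ and one input, so it passes the test of Corollary 1. Its equilibria form two lines, one hanging and one upright. Since this set is disconnected, Theorem 1 again excludes UEC for every complete Finsler structure.

## V. Systems with a Control Contraction Metric

A CCM replaces the fixed point problem by a flow, which gives a stronger conclusion. Neither involutivity nor a Killing field condition is needed.

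**Theorem 2.** Let $\operatorname{im}B$ have constant rank $k$, and let (1) have a complete CCM $V$.

1. The set $\mathcal E$ is a $k$-dimensional submanifold and a deformation retract of $\mathcal M$.
2. Suppose also that $V=F^p$, where $F^2$ is smooth with positive definite fibre Hessian off the zero section. Then $\mathcal M$ is diffeomorphic to the normal bundle of $\mathcal E$.

Conversely, every vector bundle over a connected $k$-manifold carries a system with $\operatorname{rank}B=k$ and a complete Riemannian CCM.

*Proof.* By Proposition 1(c) and Section IV, $\mathcal E$ is a connected $k$-manifold, and it is the transverse zero set of $\Pi f$.

Consider the affine bundle $\mathcal A=\{(x,\xi):\xi\in f(x)+\operatorname{im}B(x)\}$, whose projection to $\mathcal M$ is a homotopy equivalence. Identify $\mathcal E$ with $\{\xi=0\}$. With $u=B^+(\xi-f)$, the equations

$$\dot x=\xi,\qquad\dot\xi=A(x,u)\xi+Bk_\delta(x,\xi,u)$$

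define a vector field on $\mathcal A\setminus\mathcal E$ that satisfies (9). Multiply it by a cutoff function of $V$, equal to $0$ for $V\le\sigma/2$ and to $1$ for $V\ge\sigma$.

An orbit with initial value $V=V_0$ projects to a curve of length at most $(p/\lambda)(V_0/c_1)^{1/p}$. Orbits from a compact set thus stay in a compact set that is independent of $\sigma$. For small $\sigma$, the flow carries the given compact set into a tubular neighbourhood of $\mathcal E$, while fixing $\mathcal E$. So all relative homotopy groups of $(\mathcal A,\mathcal E)$ vanish, which proves part 1.

For part 2, let $X(x)$ be the minimizer of $F$ on $f(x)+\operatorname{im}B(x)$. It is smooth off $\mathcal E$, and $(\partial V/\partial\delta)B=0$ at $\delta=X$. The velocity of an integral curve of $X$ solves (2), so (4) gives $X(\rho^p)<-\lambda\rho^p$. The unit speed field $Y=X/\rho$ therefore satisfies $Y\rho<-\lambda/p$. By completeness, each of its forward orbits converges to a point of $\mathcal E$ in finite time.

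By transversality, $\rho$ has positive radial derivative in a sufficiently thin closed disc bundle $\pi:U_1\to\mathcal E$ around $\mathcal E$. We take $U_1$ closed in $\mathcal M$. Choose a smooth $\epsilon:\mathcal E\to(0,\infty)$, small in the strong $C^1$ topology, so that $\epsilon\circ\pi<\rho$ on $\partial U_1$ and $|Y(\epsilon\circ\pi)|<\lambda/p$ on $U_1\setminus\mathcal E$.

Then $D=\{x\in U_1:\rho\le\epsilon\circ\pi\}$ is a disc bundle, and $Y$ points strictly inward on $\partial D$. Every orbit starting outside $D$ crosses $\partial D$ exactly once. After rescaling $Y$ to be complete, its backward flow identifies $\mathcal M\setminus\operatorname{int}D$ with $\partial D\times[0,\infty)$. This proves part 2.

For the converse, take a complete metric on the base, a fibre metric and a compatible connection. These give a complete metric on the total space; let $V$ be its squared norm. Let $f$ be minus the radial field, and let the $b_i$ be horizontal lifts of fields spanning the tangent bundle of the base. The premise of (4) says that $\delta$ is vertical. Parallel transport is isometric, so $\dot V=-2V$ for such $\delta$. ∎

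## VI. Sharpness

We now consider systems of the form

$$\dot z=g(z,w),\qquad \dot w\ \text{freely assigned}, \tag{13}$$

on $\mathbb R^{n-m}\times\mathcal W$, where $\mathcal W$ is a parallelizable $m$-manifold. The metric is a product of complete Riemannian metrics, and all norms refer to it. For a covector $\omega(t)$ in the $z$ variables along a trajectory, put

$$r_\omega=|\dot\omega+\omega g_z|+|\omega g_w|.$$

**Lemma 3.** Suppose (13) has a trajectory on $[0,\infty)$. Let $b>0$ be a bounded measurable function with $b(t)\to0$ as $t\to\infty$. Suppose that, along every trajectory on every interval $[0,T]$, each Lipschitz $\omega$ with $\omega(T)=0$ satisfies

$$|\omega(0)|\le\int_0^Tb(t)\,r_\omega(t)\,dt. \tag{14}$$

Then (13) is UEC.

*Proof.* Fix $T$ such that $b\le1/4$ on $[T/2,T]$, and let $x^*=(z^*,w^*)$ be a trajectory on $[0,T]$. Given $\delta_0$, consider the functional

$$(\dot\omega+\omega g_z,\ \omega g_w)\mapsto-\omega(0)\delta_0.$$

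By (14), it is well defined and has norm at most $|\delta_0|$ in $L^1(b\,dt)$. By the Hahn-Banach theorem it is represented by fields $\delta_z,\delta_w$ with $|\delta_z|,|\delta_w|\le b(t)|\delta_0|$. The representation is the weak form of

$$\dot\delta_z=g_z\delta_z+g_w\delta_w,\qquad\delta_z(0)=\delta_0.$$

Let $(z_0,w_0)$ be at a small distance $\varepsilon$ from $x^*(0)$, and take $\delta_0=z_0-z^*(0)$. Change $\delta_w$ by at most $\varepsilon^2$ in $L^1$ to a continuous, piecewise $C^1$ field with

$$\exp_{w^*(0)}\delta_w(0)=w_0,\qquad\delta_w(T)=0,\qquad|\delta_w|\le2(1+\|b\|_\infty)\varepsilon.$$

Set $w=\exp_{w^*}\delta_w$. Taylor expansion and Gronwall's inequality give $z=z^*+\delta_z+O(\varepsilon^2)$. For small $\varepsilon$, the error is thus at most $K_0\varepsilon$ on $[0,T]$ and at most $\varepsilon/2$ at time $T$, where $K_0=4(1+\|b\|_\infty)$. Since $g$ does not involve $\dot w$, the required smallness depends on $x^*$ only through a compact set containing it.

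For an initial distance $d_0$ of any size, divide a minimal geodesic into short pieces, and use each trajectory constructed as the target for the next. All these targets lie in the compact $K_0d_0$-neighbourhood of $x^*([0,T])$, so one step size suffices. The errors sum to at most $K_0d_0$ on $[0,T]$, and to at most $d_0/2$ at $T$. Repeating on successive intervals gives (3). ∎

### A. Acyclicity Is the Optimal Conclusion

If Theorem 1 applies on $S^6\times\mathbb R^4$, then $H_1(\mathcal E_\Delta)=H_2(\mathcal E_\Delta)=0$. So the first two homology groups of the group $\pi_1(\mathcal E_\Delta)$ vanish. Among finitely presented groups, this is the only restriction.

**Theorem 3.** Let $\Gamma$ be a finitely presented group with $H_1(\Gamma)=H_2(\Gamma)=0$. There is a smooth system (13) on $S^6\times\mathbb R^4$, with eight inputs, that is UEC for a complete Riemannian metric and has $\pi_1(\mathcal E)\cong\Gamma$. If $\Gamma$ is nontrivial, for example the binary icosahedral group, this system has no complete CCM.

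*Proof.* **1) A cobordism.** By Kervaire's theorem [20], $\Gamma$ is the fundamental group of a smooth homology $6$-sphere $\Sigma$. We recall the surgery used in [20], now known as the plus construction.

The manifold $\Sigma$ is spin. Attach $2$-handles to $\Sigma\times[0,1]$ along generators of $\Gamma$, preserving the spin structure. The new boundary is simply connected, and its second homology is free with one generator per handle. Represent a basis by disjoint embedded $2$-spheres. Their normal bundles are trivial, so we can attach $3$-handles along them.

The result is a simply connected cobordism $\mathcal Y_+$ with $H_*(\mathcal Y_+,\Sigma)=0$. The dual handles have indices $4$ and $5$, so its other end is simply connected. By duality that end is a homotopy sphere, and hence is $S^6$ [21], [22]. The double $\mathcal Y_0$ of $\mathcal Y_+$ along $\Sigma$ is an $h$-cobordism between two copies of $S^6$.

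**2) Three functions.** The doubled handle decomposition gives a Morse function $\phi_0:\mathcal Y_0\to[-4,4]$ with zero level $\Sigma$. Choose a gradient-like field $\Xi$ with no orbit running from a point of index $4$ or $5$ to one of index $2$ or $3$. This is possible by general position. The rearrangement theorem [21, Th. 4.1] then gives a Morse function $\phi_1$, ordered by index. It has the same critical points and gradient-like field as $\phi_0$, and equals $\phi_0$ near the boundary. We normalize the critical values as follows.

| Index | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\phi_0$ | $2$ | $3$ | $-3$ | $-2$ |
| $\phi_1$ | $-3$ | $-2$ | $2$ | $3$ |

The handle complex $C_5\to C_4\to C_3\to C_2$ is acyclic, and its four groups have equal rank. Hence $C_3\to C_2$ and $C_5\to C_4$ are isomorphisms. The two halves $\{\phi_1\le0\}$ and $\{\phi_1\ge0\}$, and their common boundary, are simply connected in view of the handle indices. So both halves are $h$-cobordisms of dimension $7$, and they are products by the $h$-cobordism theorem [21].

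There is therefore a function $\phi_2$ without critical points that has the same sign as $\phi_1$, and equals $\phi_1$ near $\{\phi_1=0\}$ and near the boundary.

Attach two cylinders $S^6\times[0,\infty)$, on which all three functions continue smoothly as $\pm4e^t$. We obtain $\mathcal Y\cong S^6\times\mathbb R$, which is parallelizable. Give it a metric that is a product on the ends. Then $|d\phi_2|\ge c(1+|\phi_2|)$ for some $c>0$.

**3) A family of functions.** Let $S$ be large. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Let $a(s)>0$ be smooth, equal to $2+e^{-s}$ for $s\le2S$ and to $e^s$ for all sufficiently large $s$. Define $\phi(s,y)=a(s)\Psi(s,y)$, where

$$\Psi=\chi(s/S)\,\frac{2\phi_0+e^{-s}\phi_1}{2+e^{-s}}+\big(1-\chi(s/S)\big)\phi_2.$$

A prime will denote $\partial/\partial s$. Outside the compact set $\mathcal C=[-2S,2S]\times\mathcal Y_0$ we have $\phi=a\phi_2$. So, for some $c>0$,

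$$|d_y\phi|\ge c\,(1+|s|+|\phi|+|\phi'|)\quad\text{outside }\mathcal C. \tag{15}$$

We claim that, for $S$ large,

$$d_y\phi=0\ \Longrightarrow\ s+\phi'(\phi-s\phi')>0. \tag{16}$$

For $|s|\le S$ we have $\phi=2\phi_0+e^{-s}\phi_1$. This function increases along $\Xi$, so its critical points are those in the table. At each of them $\phi_0$ and $\phi_1$ have opposite signs, and

$$\phi'(\phi-s\phi')=|\phi_1|e^{-s}\big(2|\phi_0|-|\phi_1|(1+s)e^{-s}\big)\ge e^{-s}>-s.$$

Here we used $(1+s)e^{-s}\le1$.

For $S\le s\le2S$, on $\mathcal Y_0$ we have $\phi=O(1)$ and $\phi'=O(1/S)$. The expression in (16) is then $s+O(1/S)>0$.

For $-2S\le s\le-S$, the function $\Psi(s,\cdot)$ is within $O(e^{-S})$ in $C^1(\mathcal Y_0)$ of a convex combination of $\phi_1$ and $\phi_2$. Zero is a regular value of every such combination. By compactness, $|\Psi|\ge c_0>0$ at critical points, with $c_0$ independent of large $S$. Also $\phi'=-a(\Psi+O(1/S))$. Thus

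$$\phi'(\phi-s\phi')=|s|a^2\big(\Psi^2+O(1/S)\big)>|s|.$$

This proves (16).

**4) The system.** Take $w=(s,y)\in\mathbb R\times\mathcal Y$, give $\mathbb R^2$ the hyperbolic metric $dz_1^2+e^{-2z_1}dz_2^2$, and set

$$\dot z_1=s,\qquad\dot z_2=e^{z_1}\phi(s,y).$$

The equilibria are given by $s=0$ and $2\phi_0+\phi_1=0$, with $z$ arbitrary. The functions $2\phi_0+\phi_1$ and $\phi_0$ both increase along $\Xi$. They have the same sign at every critical point and on both ends. Their zero levels therefore meet the same orbits of $\Xi$, once and transversally. So $\mathcal E\cong\mathbb R^2\times\Sigma$.

It remains to check (14). Write $\omega=\omega_1\,dz_1+\omega_2e^{-z_1}dz_2$. In this orthonormal coframe,

$$\dot\omega+\omega g_z=(\dot\omega_1+\phi\omega_2,\ \dot\omega_2-s\omega_2),\qquad \omega g_w=(\omega_1+\phi'\omega_2)\,ds+\omega_2\,d_y\phi.$$

Put $q=-\omega_1/\omega_2$. Choose a positive smooth function $H$ on $\mathbb R^2\setminus0$, homogeneous of degree one, such that

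$$H=|\omega_2|e^{q^2/2}\quad\text{for }|q|\le1+\max_{\mathcal C}|\phi'|.$$

With $H(0)=0$, this function is Lipschitz and comparable with $|\omega|$. It is not required to be convex.

Let $G=\nabla H\cdot(-\phi\omega_2,\ s\omega_2)$. If $\omega\ne0$ and $\omega g_w=0$, then $\omega_2\neq0$, $d_y\phi=0$ and $q=\phi'$. At such points (16) gives

$$G=\big(s+q(\phi-sq)\big)H>0.$$

By compactness and homogeneity, there are $\lambda,c_3>0$ such that

$$G\ge\lambda H-c_3|\omega g_w|$$

over $\mathcal C$. Outside $\mathcal C$, (15) shows that $|\omega g_w|$ bounds a positive multiple of $|\omega|+(|s|+|\phi|)|\omega_2|$. So the inequality holds everywhere after $c_3$ is increased.

Every Lipschitz $\omega$ therefore satisfies $\frac d{dt}H(\omega)\ge\lambda H(\omega)-c_4r_\omega$ almost everywhere, for a constant $c_4$. Multiplying by $e^{-\lambda t}$ and integrating gives (14), with $b$ a multiple of $e^{-\lambda t}$. The system is UEC by Lemma 3. Its state space is simply connected, so Theorem 2 excludes a complete CCM when $\Gamma\neq1$. ∎

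### B. A Square Root Law for the Transient

One might try to avoid Theorem 1 by weakening the linear dependence on the initial error in (3). The next result shows how much must be given up.

A *tracking bound* is a function $\beta(\varepsilon,t)$, positive for $\varepsilon>0$, nonincreasing in $t$ and tending to zero as $t\to\infty$, for which Definition 1 holds with $\beta(d(x^*(0),x_0),t)$ on the right of (3).

**Theorem 4.** Consider (13) on Euclidean $\mathbb R^n$, and suppose $|D^2g(x)[e,e]|\le\Lambda|e|^2$ for all $x,e$, where $\Lambda>0$. If a tracking bound satisfies

$$\int_0^\infty\beta(\varepsilon,t)^2\,dt<\frac{2\varepsilon}{\Lambda} \tag{17}$$

for a single $\varepsilon>0$, then the system is UEC. In particular, $g^{-1}(0)$ is then an $m$-manifold with the homology of a point. Neither conclusion remains true if $2$ is replaced by a larger constant.

*Proof.* Take a trajectory on $[0,T]$ and a Lipschitz $\omega$ with $\omega(T)=0$. For $t_0<T$, track the trajectory from time $t_0$, with an initial error $(e_z,0)$ of size $\varepsilon$ aligned with $\omega(t_0)$. Taylor's formula gives

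$$\big|\tfrac d{dt}(\omega e_z)\big|\le r_\omega|e|+\tfrac\Lambda2|\omega||e|^2.$$

Put $b_0=\beta(\varepsilon,\cdot)/\varepsilon$ and $\kappa=\Lambda\beta(\varepsilon,\cdot)^2/(2\varepsilon)$. Integration yields

$$|\omega(t_0)|\le\int_{t_0}^Tb_0(t-t_0)\,r_\omega(t)\,dt+\int_{t_0}^T\kappa(t-t_0)\,|\omega(t)|\,dt.$$

By (17), $\|\kappa\|_1<1$. Iterating the inequality gives (14) with $b=\sum_{j\ge0}\kappa^{*j}*b_0$. This is the convolution of $b_0$ with a finite measure, so it is bounded and tends to zero. Lemma 3 and Theorem 1 now apply.

For sharpness, take

$$\dot z=1+\tfrac12(w_1^2-w_2^2),\qquad\dot w=u.$$

Here $\Lambda=1$. The set of equilibria has two components, so the system is not UEC. The tracking error obeys

$$\dot e_z=w_1^*e_1-w_2^*e_2+\tfrac12(e_1^2-e_2^2).$$

Given an initial error of size $\varepsilon$, first drive $(e_1,e_2)$ linearly to zero in a very short time. For the rest of $[0,1]$, use $e_1$ if $e_z<0$ and $e_2$ otherwise. Let this component be a smooth approximation of a fast square wave, vanishing at both ends. Take the amplitude to be $\sqrt{2|e_z|}$, evaluated at the start of the wave.

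The linear terms average out by the Riemann-Lebesgue lemma, while the quadratic term moves $e_z$ towards zero at a constant rate. So the error at time $1$ can be made arbitrarily small. Repeating this on each unit interval, with sufficiently small residual errors, gives the tracking bound

$$\beta(\varepsilon,t)=(\sqrt{2\varepsilon}+2\varepsilon)\,\mathbf 1_{t\le1}+\varepsilon e^{-t}.$$

It satisfies $\int_0^\infty\beta^2\,dt=2\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$. ∎

For these systems, the obstruction therefore persists for every bound $Ke^{-\lambda t}\varepsilon^\vartheta$ near $\varepsilon=0$ with $\vartheta>1/2$, and it fails at $\vartheta=1/2$.

## VII. Conclusions

On a complete Finsler manifold, and with an involutive input distribution of constant rank, universal exponential tracking requires the equilibria to carry all the homology of the state space. The restriction comes from the tracking specification itself, so a larger class of metrics or controllers cannot remove it. For the underactuated robots of Examples 1 and 2, guarantees must be regional, restricted to some of the trajectories, or weaker than (3).

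A complete CCM also requires the equilibria to have the same fundamental group as the state space. Theorem 3 shows that tracking does not require this.

Two questions remain open here. One is the form the obstruction takes when the input distribution changes rank. The other is whether the systems of Theorem 3 have analogues on $\mathbb R^n$ with the Euclidean metric.

## References

[1] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] T. L. Chaffey and I. R. Manchester, "Control contraction metrics on Finsler manifolds," arXiv:1803.01034, 2018.

[4] F. Forni and R. Sepulchre, "A differential Lyapunov framework for contraction analysis," *IEEE Trans. Autom. Control*, vol. 59, 2014.

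[5] B. Yi, R. Wang and I. R. Manchester, "On necessary conditions of tracking control for nonlinear systems via contraction analysis," arXiv:2009.08662, 2020.

[6] D. Wu, B. Yi and I. R. Manchester, "Control contraction metrics on Lie groups," arXiv:2403.15264, 2024.

[7] J. W. Simpson-Porco and F. Bullo, "Contraction theory on Riemannian manifolds," *Syst. Control Lett.*, vol. 65, 2014.

[8] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[9] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[10] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[11] W. Jongeneel and E. Moulay, *Topological Obstructions to Stability and Stabilization*, Springer, 2023.

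[12] M.-A. Belabbas and J. Ko, "Dynamic global feedback stabilization: why do the twist?" arXiv:2404.18380, 2024.

[13] S. Nikitin, "Topological necessary conditions of smooth stabilization in the large," *Syst. Control Lett.*, vol. 21, 1993.

[14] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Math. Control Signals Syst.*, vol. 16, 2004.

[15] M. D. Kvalheim, "Stabilizability of first-order dynamics in second-order systems," arXiv:2604.10757, 2026.

[16] N. N. Krasovskii, *Stability of Motion*, Stanford Univ. Press, 1963.

[17] A. Dold, "The fixed point transfer of fibre-preserving maps," *Math. Z.*, vol. 148, 1976.

[18] B. Ricceri, "Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes," *Rend. Accad. Naz. Lincei*, vol. 81, 1987.

[19] G. W. Haynes and H. Hermes, "Nonlinear controllability via Lie theory," *SIAM J. Control*, vol. 8, 1970.

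[20] M. A. Kervaire, "Smooth homology spheres and their fundamental groups," *Trans. Amer. Math. Soc.*, vol. 144, 1969.

[21] J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton Univ. Press, 1965.

[22] M. A. Kervaire and J. Milnor, "Groups of homotopy spheres: I," *Ann. of Math.*, vol. 77, 1963.
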